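# Smoothing by barriers in semi-infinite optimization: sharp dimension thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** Jongen and Stein used a mollifier to smooth semi-infinite problems while preserving nondegenerate Karush–Kuhn–Tucker points and their Morse indices. We determine when the mollifier can be replaced by a finite weighted sum of barrier terms with derivative $-t^{-\beta}$, $\beta\ge1$, whose nodes fill the index set $Y\subset\mathbb R^m$ and whose nodes and weights do not depend on the objective. For compact feasible sets, and under constraint qualifications on both levels, level sets of such sums always suffice if and only if $m\le2\beta-2$. The associated barrier functions always suffice if and only if $m\le2\beta$. In the worst case the logarithmic barrier function with parameter $\mu$ needs $c/\mu$ nodes for $m=1$ and $e^{c/\mu}$ nodes for $m=2$. These numbers suffice if $c$ tends to infinity arbitrarily slowly. For $m\ge3$ no number of nodes suffices in general.

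**Keywords** Semi-infinite optimization · Smoothing · Barrier function · Discretization · Shift term · Morse index

**AMS Subject Classification** 90C34 · 90C31 · 90C51

## 1 Introduction

The subject of this article is the semi-infinite problem

$$SIP:\quad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,y)\ge0\ \text{ for all } y\in Y.$$

The index set $Y=\{y\in\mathbb R^m\mid v_i(y)\ge0,\ i\in I\}$ is nonempty and compact, $I$ is finite, and all defining functions are $C^2$. With $G(x)=\min_{y\in Y}g(x,y)$, the feasible set is $M=\{x\mid G(x)\ge0\}$.

Jongen and Stein [10,11] replace $G$ by its mollification. For compact $M$ and under a constraint qualification, the resulting feasible sets are regular, converge to $M$, and are homeomorphic with $M$. Nondegenerate Karush–Kuhn–Tucker (KKT) points are reproduced one to one, with their Morse indices. This smoothing does not depend on $f$. However, a single value of the mollified function involves the global minimum of $g(x,\cdot)$ for a continuum of points $x$.

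One would like to draw the same conclusions from finitely many constraints $g(\cdot,y_j)$. For finite problems the logarithmic barrier achieves this [9]. For $SIP$ this route is set aside in [10, Sect. 1], because a discretization loses the second order shift terms. We show that smoothing can bring these terms back, and we determine when it does.

Let $\phi'(t)=-t^{-\beta}$, and let $B=\sum_jw_j\,\phi(g(\cdot,y_j))$ with positive weights of sum one. One may either minimize $f$ subject to the single constraint $B\le b$, as in [9], or minimize the barrier function $f+\mu B$. Under Assumptions 3.1 and 3.2 below, the correspondence of KKT points and Morse indices can be guaranteed exactly in the following dimensions.

| | single constraint $B\le b$ | barrier function $f+\mu B$ |
|---|---|---|
| logarithmic barrier, $\beta=1$ | for no $m\ge1$ | $m\le2$ |
| inverse barrier, $\beta=2$ | $m\le2$ | $m\le4$ |
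| general $\beta\ge1$ | $m\le2\beta-2$ | $m\le2\beta$ |

The negative statements hold for arbitrary weights and arbitrary nodes filling $Y$, chosen independently of $f$. They hold already when $M$ is the unit ball of $\mathbb R^{m+1}$ and the lower level problem is strongly convex. The threshold $2\beta$ has a simple source. The Hessian of $B$ contains a positive semidefinite term which may imitate the shift term. In coordinates where the shift term is an identity matrix, the trace of this imitation is asymptotically at most $2\beta$ at suitable points.

Interior point methods for linear and convex semi-infinite problems, and their behavior under refinement of the discretization, are studied in [1,12,15,16]. It is known that the integral $\int_Y\ln g\,dy$ need not enforce interior points [8]. The same integrability question governs the existence of Burg entropy estimates, where dimension three is also the first critical one [3]. Power barriers are used in function space in [2,13]. These works do not address Morse indices. To our knowledge, neither the recovery of the shift term by a discrete barrier nor a corresponding lower bound for all discretizations has been proved before.

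Section 2 collects preliminaries. Section 3 states the results and proves the positive ones, and Sect. 4 proves the lower bounds.

## 2 Preliminaries

The letters $c,C$ denote positive constants which may change from line to line and do not depend on the sequence index $k$. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.1 Stationarity and the shift term

The following facts can be found in [7] and [10, Sect. 2]. Let $Y_0(x)=\{y\in Y\mid g(x,y)=0\}$. The Extended Mangasarian–Fromovitz Constraint Qualification (EMFCQ) holds at $x\in M$ if some vector $Z$, called an EMF vector, satisfies $D_xg(x,y)Z>0$ for all $y\in Y_0(x)$. If it holds throughout $M$, then $\partial M=G^{-1}(0)$, and $M$ is the closure of $\{G>0\}$. A point $x\in M$ is a KKT point if $\nabla f(x)$ is a nonnegative combination of the vectors $\nabla_xg(x,y)$, $y\in Y_0(x)$.

An index $\bar y\in Y_0(\bar x)$ is *nondegenerate* if the Linear Independence Constraint Qualification (LICQ), strict complementarity and the second order sufficient condition hold at $\bar y$ for the minimization of $g(\bar x,\cdot)$ over $Y$. Then there are local $C^2$ coordinates $y=(u,t)\in\mathbb R^d\times\mathbb R^{m-d}$ in which $Y=\{t\ge0\}$ and

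$$\nabla_ug(\bar x,\bar y)=0,\qquad \nabla_tg(\bar x,\bar y)>0,\qquad A:=D_u^2g(\bar x,\bar y)\succ0 .$$

The Reduction Ansatz holds at $\bar x$ if all active indices $\bar y^1,\dots,\bar y^p$ are nondegenerate. Each of them continues to a $C^1$ family of local minimizers $y^i(x)=(u^i(x),0)$. The functions $G_i(x)=g(x,y^i(x))$ are $C^2$, with $\nabla G_i(x)=\nabla_xg(x,y^i(x))$, and for $p\ge1$ we have $G=\min_iG_i$ near $\bar x$. With $A$ and $W=D_x\nabla_ug$ evaluated at $(\bar x,\bar y^i)$, the *shift term* is

$$S_i:=D_x^2g(\bar x,\bar y^i)-D^2G_i(\bar x)=W^\top A^{-1}W\succeq0. \tag{2.1}$$

Its sign is opposite to that in [10].

A KKT point $\bar x$ is *nondegenerate* if the following conditions hold:

(a) The Reduction Ansatz holds, and the vectors $\nabla G_i(\bar x)$ are linearly independent.

(b) The multipliers $\bar\lambda_i$ are positive.

(c) The Hessian $D^2L$ of $L=f-\sum_i\bar\lambda_iG_i$ at $\bar x$ is nonsingular on $T=\bigcap_i\ker DG_i(\bar x)$.

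The number of negative eigenvalues of $D^2L|_T$ is the Morse index. We call $f$ *regular* if all KKT points are nondegenerate.

**Definition 2.1** Let $r\ge1$ and $0<\theta<1$. A nondegenerate local minimizer is *of type $(r,\theta)$* if it has exactly one active index, with multiplier $\bar\lambda$ and shift term $S$, and $D^2L\preceq\theta\bar\lambda S$ holds on some $r$-dimensional subspace $E\subset T$.

Without the shift term, the Hessian at such a minimizer would be negative definite on $E$.

### 2.2 Discretizations and barriers

Fix $\beta\ge1$. Put $\phi(t)=-\ln t$ for $\beta=1$, and $\phi(t)=t^{1-\beta}/(\beta-1)$ for $\beta>1$. Since $M$ will be compact, we also fix an open ball $X\supset M$.

A *discretization* is a probability measure on $Y$ with finite support. The points of the support are its *nodes*. A sequence $(\nu_k)$ of discretizations is *dense* if the node sets converge to $Y$ in the Hausdorff distance. On

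$$\Omega_k=\{x\in X\mid g(x,y)>0\text{ for all nodes }y\text{ of }\nu_k\}$$

we define $B_k(x)=\int\phi(g(x,y))\,d\nu_k(y)$, so that

$$\nabla B_k=-\int\nabla_xg\;g^{-\beta}d\nu_k,\qquad D^2B_k=\int\Big(\beta\,\frac{\nabla_xg\,\nabla_xg^\top}{g}-D_x^2g\Big)g^{-\beta}d\nu_k. \tag{2.2}$$

On compact subsets of $\{G>0\}$ the functions $B_k$ are bounded in $C^2$. For a dense sequence, all accumulation points of points $x_k\in\Omega_k$ lie in $M$.

Given a dense sequence, positive parameters $\mu_k\to0$ and levels $b_k\in\mathbb R$, we consider

$$BAR_k:\ \min_{x\in\Omega_k}\ f(x)+\mu_kB_k(x),\qquad\quad LEV_k:\ \min_{x\in M_k}\ f(x),$$

where $M_k=\{x\in\Omega_k\mid B_k(x)\le b_k\}$. The KKT points of $BAR_k$ are the critical points of $f+\mu_kB_k$. For $\beta=1$, the number $\mu_k$ is their complementarity gap.

**Definition 2.2** The sequence $(BAR_k)$, or $(LEV_k)$, is *faithful* if the following holds for every regular $f$. For all sufficiently small balls around the KKT points of $SIP$, and all sufficiently large $k$, the $k$th problem has exactly one KKT point in each ball and none elsewhere. Moreover, each of these points is nondegenerate and has the Morse index of the center of its ball.

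This is the property which [10, Theorem 3.7] establishes for mollification.

### 2.3 Grids on the faces of the index set

Let LICQ hold everywhere in $Y$. Each nonempty face $\{y\in Y\mid v_i(y)=0,\ i\in K\}$, $K\subset I$, is a compact $C^2$ manifold with corners of dimension $m-|K|$. Let $\sigma$ be the sum of the surface measures of all faces, normalized to mass one. In dimension zero we use the counting measure.

For $\delta>0$ choose a maximal $\delta$-separated subset of each face. Move the mass at each point of the face to a nearest point of this subset. This yields a discretization $\sigma_\delta$ with $O(\delta^{-m})$ nodes. No mass is moved by more than $\delta$, and none leaves its face. Grids covering all faces were used by Still [14] to improve convergence rates of discretization methods.

## 3 The barrier approach

### 3.1 Main results

We make two assumptions in the remainder of the article.

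**Assumption 3.1** The set $M$ is nonempty and compact, and EMFCQ holds at each of its points.

**Assumption 3.2** LICQ holds at each point of $Y$.

The first assumption is made in [10]. The second one is additional, and we use it only for the grids $\sigma_\delta$. Put

$$\omega(N)=\begin{cases}N^{2\beta/m-1},&m<2\beta,\\ \ln(2N),&m=2\beta,\\ 1,&m>2\beta.\end{cases}$$

**Theorem 3.3** *Let $m\le2\beta$, $\mu_k\to0$ and $\mu_k\,\omega(N_k)\to\infty$. Then there are grids $\nu_k=\sigma_{\delta_k}$, with at most $N_k$ nodes for large $k$, such that $(BAR_k)$ is faithful.*

**Theorem 3.4** *Let $m\le2\beta-2$ and $\nu_k=\sigma_{\delta_k}$ with $\delta_k\to0$. Let $b_k\to\infty$ and $b_k=o(\ln(1/\delta_k))$. Then $M_k$ converges to $M$ in the Hausdorff distance, and $(LEV_k)$ is faithful. For large $k$ the gradient $\nabla B_k$ does not vanish on $\{B_k=b_k\}$, and $M_k$ is homeomorphic with $M$.*

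Thus all conclusions of [10, Theorems 3.4–3.7] hold for a finite sum of sufficiently steep barrier terms. The next two theorems give the limits of this approach. A nondegenerate local minimizer $\bar x$ persists under $C^2$-small perturbations $\tilde f$ of $f$, and we denote its continuation by $\bar x(\tilde f)$.

**Theorem 3.5** *Let $\bar x$ be a local minimizer of type $(r,\theta)$. Let $(\nu_k)$ be any dense sequence, with $N_k$ nodes, and let $\mu_k\to0$. Assume one of the following conditions.*

*(a) The number $j:=r-\lfloor2\beta/(1-\theta)\rfloor$ is positive.*

*(b) We have $r=m$ and $\liminf_k\mu_k\,\omega(N_k)=0$. In this case put $j:=1$.*

*Then for all $\tilde f$ in a residual subset of a neighborhood of $f$ in $C^2(\overline X)$, every neighborhood of $\bar x(\tilde f)$ has two properties. For infinitely many $k$ it contains a nondegenerate critical point of $\tilde f+\mu_kB_k$ with Morse index at least $j$. Moreover, the number of nondegenerate local minimizers of $\tilde f+\mu_kB_k$ in it is unbounded for $k\to\infty$.*

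For the example let $n=m+1$ and $x=(\xi,x_n)$. Choose a positive $C^\infty$ function $\varrho$ with $\varrho=1$ on $[1/2,\infty)$ and $\varrho=2$ on $(-\infty,-1/2]$. Put

$$g(x,y)=\varrho(x_n)\big(1-|x|^2+|\xi-y|^2\big),\qquad Y=\{y\in\mathbb R^m\mid 4-|y|^2\ge0\}. \tag{3.1}$$

**Theorem 3.6** *The data (3.1) satisfy Assumptions 3.1 and 3.2, and $M$ is the closed unit ball.*

*(a) For $0<\theta<1$ the objective $f_\theta(x)=x_n-\frac{1-\theta}2|\xi|^2$ has exactly one KKT point, and this is a local minimizer of type $(m,\theta)$.*

*(b) Let $m>2\beta-2$. Let $(\nu_k)$ be any dense sequence, and let the levels $b_k$ be such that $M_k$ converges to $M$ in the Hausdorff distance. Then $(LEV_k)$ is not faithful.*

**Corollary 3.7** *Fix $m\ge1$ and $\beta\ge1$, and consider all constraint systems with $Y\subset\mathbb R^m$ and arbitrary $n$ which satisfy Assumptions 3.1 and 3.2.*

*(a) Each of them admits a faithful sequence $(BAR_k)$ if and only if $m\le2\beta$.*

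*(b) Each of them admits a faithful sequence $(LEV_k)$ with $M_k\to M$ if and only if $m\le2\beta-2$.*

*(c) For the system (3.1), every faithful sequence $(BAR_k)$ satisfies $\liminf_k\mu_k\,\omega(N_k)>0$.*

*Proof* All objectives $C^2$-close to $f_\theta$ are regular, with a local minimizer as their only KKT point. Hence Theorem 3.5(b) gives (c). For $m>2\beta$ the condition in (c) cannot hold. The remaining assertions follow from Theorems 3.3, 3.4 and 3.6(b). □

For the logarithmic barrier, part (c) reads $N_k\ge c/\mu_k$ if $m=1$, and $N_k\ge e^{c/\mu_k}$ if $m=2$, for large $k$. For $m\ge3$, Theorem 3.5(a) with $\theta<1/3$ produces saddle points of index at least $m-2$ which converge to a nondegenerate minimizer.

We do not decide the borderline case in which $\mu_k\omega(N_k)$ stays bounded away from zero without tending to infinity. The lower bounds also do not concern methods which adapt the nodes to one given objective.

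### 3.2 Recovery of the shift term

Let $\bar y^i$ be a nondegenerate active index of $\bar x$, with coordinates $(u,t)\in\mathbb R^d\times\mathbb R^{m-d}$, and let $V$ be a sufficiently small neighborhood of $\bar y^i$ in $Y$. For $\gamma>0$ with $\gamma\ge d/2$, and for $s\searrow0$, we have

$$J_\gamma(s):=\int_{z\in\mathbb R^d,\,|z|\le1}(s+|z|^2)^{-\gamma}dz\ \asymp\ \begin{cases}s^{d/2-\gamma},&\gamma>d/2,\\ \ln(1/s),&\gamma=d/2.\end{cases} \tag{3.2}$$

For $d=0$, integration means evaluation at $z=0$.

Let $\nu_k=\sigma_{\delta_k}$ with $\delta_k\to0$, and let $x_k\in\Omega_k$ tend to $\bar x$. Suppressing $k$, we write $\delta=\delta_k$ and

$$s=G_i(x_k),\quad B^V=\int_V\phi(g)\,d\nu_k,\quad \Lambda_\gamma=\int_Vg(x_k,y)^{-\gamma}d\nu_k,\quad \Lambda=\Lambda_\beta,\quad\kappa=\beta\Lambda_{\beta+1}.$$

**Lemma 3.8** *Let $d\le2\beta$.*

*(a) For $\gamma$ as in (3.2) we have $\Lambda_\gamma\ge cJ_\gamma(\max\{s,0\}+\delta^2)$. Moreover, $\Lambda\to\infty$ and $\nabla B^V(x_k)=-\Lambda\,(\nabla G_i(\bar x)+o(1))$.*

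*(b) Let $s/\delta^2\to+\infty$. Then $\kappa/\Lambda\to\infty$ and $\kappa\le\beta\Lambda/s$. Uniformly in $e\in\mathbb R^n$ we have*

$$e^\top D^2B^V(x_k)e=(1+o(1))\,\kappa\,(DG_i(x_k)e)^2-\Lambda\,e^\top D^2G_i(\bar x)e+o(\Lambda)|e|^2 .$$

*(c) If also $d\le2\beta-2$ holds in (b), then $\Lambda\ge c/s$ and $\nabla B^V(x_k)=-\Lambda\,(\nabla G_i(x_k)+o(\sqrt s))$.*

*Proof* Put $h=g-G_i$ and $z=u-u^i(x_k)$. At $x_k$, and for $y\in V$, nondegeneracy gives

$$g=s+h,\qquad h\asymp|z|^2+|t|,\qquad|\nabla_xh|\le C(|z|+|t|).$$

A point $z$ of the face $t=0$ is moved to a node with $g\le C(\max\{s,0\}+\delta^2+|z|^2)$. This proves the lower bound in (a), and hence $\Lambda\to\infty$. The contribution to $\Lambda$ from outside any fixed neighborhood of $\bar y^i$ stays bounded. The gradient formula in (a) now follows from (2.2).

Let $s/\delta^2\to+\infty$. Then $\psi=\nabla_xh/\sqrt g$ is uniformly bounded on $V$. Put $q(z)=\frac12z^\top Az$. Let $c_0>0$ be the density at $\bar y^i$, in the coordinates $u$, of the part of $\sigma$ belonging to the face $t=0$. We claim that for $\gamma$ as in (3.2) and every continuous $\Psi$,

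$$\int_V\Psi(\psi)\,g^{-\gamma}d\nu_k=c_0\int_{q\le1}\Psi\Big(\frac{W^\top z}{\sqrt{s+q}}\Big)(s+q)^{-\gamma}dz+o(J_\gamma(s)). \tag{3.3}$$

To see this, fix a small $\rho>0$ and split the mass of $\sigma$ into three parts.

The mass at distance at least $\rho$ from $\bar y^i$ contributes a bounded amount. So does the corresponding part of the right integral.

The remaining mass on faces other than $t=0$ is moved to nodes with $g\ge c(s+|z|^2)$, because $\delta^2\le s$. Each such face has at least one free $t$-coordinate, which ranges over an interval of length $O(\rho)$. By Fubini's theorem this part contributes $O(\rho J_\gamma(s))$.

On the remaining part of the face $t=0$ we have $h=(1+\epsilon)q$ and $\nabla_xh=W^\top z+\epsilon|z|$, and the density is $(1+\epsilon)c_0$. Here $\epsilon$ stands for quantities which are uniformly small for small $\rho$ and large $k$. Moving a point to its node changes $s+q$ by a factor $1+O(\delta/\sqrt s)$, and it changes $z/\sqrt{s+q}$ by $O(\delta/\sqrt s)$.

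Since $J_\gamma(s)\to\infty$, letting $k\to\infty$ and then $\rho\to0$ proves (3.3).

The choice $\Psi=1$ gives $\Lambda_\gamma\asymp J_\gamma(s)$, and thus $\kappa/\Lambda\to\infty$. The bound $\kappa\le\beta\Lambda/s$ follows from $g\ge s$. For $\Psi(\psi)=\psi$ the right integrand is odd, so that

$$\int_V\nabla_xh\;g^{-\gamma-1/2}d\nu_k=o(J_\gamma(s)). \tag{3.4}$$

Next, $\beta Az\,(s+q)^{-\beta-1}=-\nabla_z(s+q)^{-\beta}$, and integration by parts gives

$$\beta\int_{q\le1}zz^\top(s+q)^{-\beta-1}dz=A^{-1}\int_{q\le1}(s+q)^{-\beta}dz+O(1).$$

With $\Psi(\psi)=\psi\psi^\top$, $\gamma=\beta$ and (2.1) we obtain

$$\beta\int_V\nabla_xh\,\nabla_xh^\top g^{-\beta-1}d\nu_k=\Lambda\,(S_i+o(1)). \tag{3.5}$$

Insert $\nabla_xg=\nabla G_i(x_k)+\nabla_xh$ into the Hessian in (2.2). By (3.4) with $\gamma=\beta+\frac12$, and by $J_{\beta+1/2}^2\le J_\beta J_{\beta+1}$, the mixed term is $o(\sqrt{\kappa\Lambda})\,|DG_i(x_k)e|\,|e|$. It is absorbed by the two error terms in (b). The term with $D_x^2g$ equals $-\Lambda(D_x^2g(\bar x,\bar y^i)+o(1))$. Together with (3.5) and (2.1) this proves (b).

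In (c) we have $\Lambda\asymp s^{d/2-\beta}\ge1/s$. Finally, (3.4) with $\gamma=\beta-\frac12$ gives $\int_V\nabla_xh\,g^{-\beta}d\nu_k=o(\sqrt s\,\Lambda)$. □

### 3.3 Convergence and homeomorphy

**Lemma 3.9** *Let $x_k\to x\in M$. Let $\nu_k$ be finitely supported measures on $Y$ of uniformly bounded mass, with $g=g(x_k,\cdot)>0$ on their supports.*

*(a) Let $\beta>1$ and $\int\phi(g)\,d\nu_k\to\infty$. Then $G(x)=0$, and $\int D_xg\,Z_k\,g^{-\beta}d\nu_k\to+\infty$ whenever $Z_k$ tends to an EMF vector at $x$.*

*(b) If $\nabla f(x_k)=\tau_k\int\nabla_xg\;g^{-\beta}d\nu_k$ with $0\le\tau_k\to0$, then $x$ is a KKT point of $SIP$.*

*Proof* Outside any neighborhood of $Y_0(x)$ the mass of $g^{-\beta}\nu_k$ stays bounded. In (a) the total mass tends to infinity, as $g^{1-\beta}\le Cg^{-\beta}$. Hence $Y_0(x)\ne\emptyset$. Since $D_xg\,Z_k\ge c$ near $Y_0(x)$, part (a) follows.

In (b), multiplication by an EMF vector shows that the measures $\tau_kg^{-\beta}\nu_k$ have bounded mass. Any weak limit is supported in $Y_0(x)$, and Carathéodory's theorem gives the KKT condition. □

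*Proof of Theorem 3.4, assertions on $M_k$* For large $k$, any given neighborhood of $M$ contains $\Omega_k$, and any given compact subset of $\{G>0\}$ lies in $\{B_k<b_k\}$. This gives Hausdorff convergence.

As in [10], take a smooth vector field $Z$ with compact support which is an EMF vector at every point of $\partial M$. Near $\partial M$ the function $G$ increases strictly along its trajectories. The flow therefore identifies a neighborhood of $\partial M$ with a collar $\partial M\times[-t_0,t_0]$, in which $M$ corresponds to nonnegative times.

By Lemma 3.9(a) we have $DB_k\,Z<0$ on $\{B_k=b_k\}$ for large $k$. Extend $B_k$ by $+\infty$ outside $\Omega_k$. For large $k$ it is infinite at the outer end of each fiber and smaller than $b_k$ at the inner end. Hence it takes the value $b_k$ exactly once on each fiber, at a time which depends continuously on the fiber. Outside the collar, $M_k$ and $M$ coincide. Rescaling the fibers gives the homeomorphism. □

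### 3.4 KKT points and Morse indices

*Proof of Theorem 3.3 and of faithfulness in Theorem 3.4* For Theorem 3.3 take $\delta_k=CN_k^{-1/m}$ with sufficiently large $C$. Then $\mu_k\,\omega(\delta_k^{-m})\to\infty$.

In both problems a KKT point $x_k$ satisfies $\nabla f+\tau_k\nabla B_k=0$. For $BAR_k$ we have $\tau_k=\mu_k$. For $LEV_k$, the multiplier $\tau_k\ge0$ vanishes unless $B_k(x_k)=b_k$, so that $\tau_k\to0$ by Lemma 3.9(a). By Lemma 3.9(b), such points can only accumulate at KKT points of $SIP$.

It remains to study a small closed ball $U$ around a nondegenerate KKT point $\bar x$. If $G(\bar x)>0$, then $\mu_kB_k\to0$ in $C^2(U)$, and the constraint of $LEV_k$ is eventually inactive on $U$. The assertion is clear in this case.

So let $\bar x$ have $p\ge1$ active indices. Choose $U$ so small that it contains no other KKT point, and that $\nabla f\ne0$ and $G=\min_iG_i$ on $U$. In both problems we replace $B_k$ by

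$$B_k^a=(1-a)B_k+a\sum_{i=1}^p\phi(G_i),\qquad0\le a\le1.$$

The domain is $U\cap\Omega_k$ for $a=0$, where the second term is omitted, and $U\cap\{G>0\}$ for $a>0$. Along any subsequence, let $a_k\in[0,1]$ be arbitrary, and let $x_k\in U$ be a KKT point for $B_k^{a_k}$ with multiplier $\tau_k$.

*Step 1: Location of $x_k$.* In the value and the gradient of $B_k^a$, the term $\phi(G_i)$ acts as an additional node $y^i(x_k)$. Hence Lemma 3.9 still gives $\tau_k\to0$ and $x_k\to\bar x$. It also shows that $\nabla B_k^a\ne0$ on $\{B_k^a=b_k\}$ for large $k$ in the case of $LEV_k$.

Near $\bar x$, the function $B_k$ is the sum of $p$ terms of the form $B^V$ and a remainder which is bounded in $C^2$. Let $s_i$ and $\Lambda^i$ be the quantities $s$ and $\Lambda$ for the $i$th term. Lemma 3.8(a) and linear independence yield

$$\lambda_i:=\tau_k\big((1-a_k)\Lambda^i+a_ks_i^{-\beta}\big)\to\bar\lambda_i>0 .$$

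We claim $s_i/\delta_k^2\to+\infty$. Otherwise $s_i\le C\delta_k^2$ along a subsequence. For $BAR_k$, Lemma 3.8(a) and $d\le m$ then give $\lambda_i\ge c\mu_k\omega(\delta_k^{-m})\to\infty$. For $LEV_k$, the same lemma with $\gamma=\beta-1$ gives $b_k=B_k^{a_k}(x_k)\ge c\ln(1/\delta_k)$. Both conclusions are impossible.

*Step 2: The Morse index.* The term $\phi(G_i)$ obeys the expansions in Lemma 3.8(b) and (c), with $\Lambda=s_i^{-\beta}$ and $\kappa=\beta s_i^{-\beta-1}$. Thus the Hessian $H_k$ of $f+\tau_kB_k^{a_k}$ at $x_k$ satisfies

$$e^\top H_ke=e^\top D^2L\,e+\sum_i(1+o(1))K_i\,(DG_i(x_k)e)^2+o(1)|e|^2,$$

where $K_i\to\infty$ and $K_i\le C/s_i$. Let $e_1,\dots,e_p$ be dual to the vectors $\nabla G_i(x_k)$ in their span, and introduce coordinates by

$$e=e_0+\sum_i\zeta_iK_i^{-1/2}e_i,\qquad e_0\in\bigcap_i\ker DG_i(x_k).$$

In these coordinates $H_k$ converges to $D^2L|_T\oplus I_p$.

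For $LEV_k$ we must restrict $H_k$ to the kernel of $DB_k^{a_k}(x_k)$. Put $s_*=\max_is_i$. Lemma 3.8(c) gives $\tau_k=O(s_*)$ and

$$\tau_kDB_k^{a_k}(x_k)\,e=-\sum_i\lambda_iK_i^{-1/2}\zeta_i+o(\sqrt{s_*})\,|e| .$$

Since $\max_iK_i^{-1/2}\ge c\sqrt{s_*}$, every limit of the normalized linear forms depends only on $\zeta$. Hence every limit of the restricted Hessians has the form $D^2L|_T\oplus I_{p-1}$.

In both problems, therefore, $x_k$ is eventually nondegenerate and has the Morse index of $\bar x$.

*Step 3: Counting.* The sequences above were arbitrary. So for large $k$ and all $a\in[0,1]$, all KKT points in $U$ are nondegenerate, lie in the concentric ball of half the radius, and satisfy $G\ge\delta_k^2$. The set of pairs of a parameter $a$ and a corresponding KKT point is thus compact. By the implicit function theorem, the number of KKT points in $U$ does not depend on $a$.

For $a=1$ the KKT conditions are equivalent to

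$$\nabla f(x)=\sum_i\lambda_i\nabla G_i(x),\qquad G_i(x)=\varepsilon_k\,\vartheta_i(\lambda),\quad\lambda_i>0,\quad1\le i\le p.$$

For $BAR_k$ we have $\varepsilon_k=\mu_k^{1/\beta}$ and $\vartheta_i=\lambda_i^{-1/\beta}$. For $LEV_k$, elimination of $\tau_k$ gives

$$\varepsilon_k=((\beta-1)b_k)^{-1/(\beta-1)},\qquad\vartheta_i=\lambda_i^{-1/\beta}\Big(\sum_l\lambda_l^{1-1/\beta}\Big)^{1/(\beta-1)}.$$

With $\varepsilon_k$ replaced by zero, this system has the nonsingular solution $(\bar x,\bar\lambda)$. As in the classical argument of [5], it has exactly one nearby solution for large $k$. By Step 1 there are no others. Hence the number of KKT points is one for $a=1$, and also for $a=0$. □

## 4 Spurious KKT points

### 4.1 Negative curvature near a minimizer

We use the following local form of Glaeser's inequality [6].

**Lemma 4.1** *Let $\varphi$ be a positive $C^2$ function on the closed ball of radius $R$ around $\xi$, with $D^2\varphi\preceq\alpha I$ and $\alpha>0$. If $\varphi(\xi)\le\alpha R^2/2$, then $|\nabla\varphi(\xi)|^2\le2\alpha\varphi(\xi)$.*

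*Proof* A step of length $t=\sqrt{2\varphi(\xi)/\alpha}\le R$ against the gradient gives $0\le2\varphi(\xi)-t|\nabla\varphi(\xi)|$. □

Assume the situation of Theorem 3.5, let $\bar y$ be the active index, and put $F_k=f+\mu_kB_k$. After dividing $f$ and $\mu_k$ by $\bar\lambda$, we have $\bar\lambda=1$. The shift term is positive definite on $E$, because $D^2L$ is. We can thus choose $C^2$ coordinates $x=(\xi,\zeta,s)\in\mathbb R^r\times\mathbb R^{n-1-r}\times\mathbb R$ with $\bar x=0$ and $s=G(x)$, such that $E$ is the $\xi$-space and

$$Df(0)=D_xg(0,\bar y)=(0,0,1),\qquad D_\xi^2g(0,\bar y)=I,\qquad D_\xi^2f(0)\preceq\theta I. \tag{4.1}$$

Here we used that $f-G$ and $g(\cdot,\bar y)-G$ are critical at $\bar x$, so that their Hessians transform as quadratic forms. In Sects. 4.1 and 4.2 all derivatives refer to these coordinates. Note that $g\ge s$.

For small $\eta>0$ choose a ball $U_0$ around $0$ and a neighborhood $V$ of $\bar y$ such that, on $U_0\times V$, the derivatives $D_xg$ and $D_x^2g$ differ by at most $\eta$ from their values at $(0,\bar y)$. Then choose a ball $U\subset U_0$ around $0$ with $g\ge c$ on $U\times(Y\setminus V)$. The nodes outside $V$ contribute $o(1)$ to $F_k$ in $C^2(U)$.

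For $x\in U\cap\Omega_k$ let $\pi_k$ be the measure $\mu_k\,g(x,\cdot)^{-\beta}\nu_k$ on $V$, and let $\lambda_k(x)$ be its mass. We record three facts.

(i) The function $\lambda_k$ decreases strictly in $s$, tends to infinity at $\partial\Omega_k$, and satisfies $\lambda_k\le\mu_ks^{-\beta}$ for $s>0$. Hence points of $\partial\Omega_k$ which tend to $0$ can be *lifted*, by increasing $s$, to points of $\Omega_k$ with $\lambda_k=1$ which also tend to $0$.

(ii) If $x_k\to0$ and $\lambda_k(x_k)\to1$, then $\pi_k$ tends weakly to the unit mass at $\bar y$. Consequently $DF_k(x_k)\to0$.

(iii) In the situation of (ii), let the unit vectors $e_k\in\mathbb R^r$ and the vectors $\hat e_k=(e_k,0,o(1))$ be given. Then (2.2) and (4.1) imply

$$\hat e_k^\top D^2F_k(x_k)\hat e_k\le\theta-1+\beta\int\frac{(D_xg\,\hat e_k)^2}{g}\,d\pi_k+o(1). \tag{4.2}$$

**Lemma 4.2** *Under either condition of Theorem 3.5, and for sufficiently small $\eta$, there are a subsequence and points $x_k\in\Omega_k$ with $x_k\to0$ and $\lambda_k(x_k)=1$ such that $D^2F_k(x_k)$ has at least $j$ negative eigenvalues.*

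*Proof* *Case (a).* Consider the graphs $\zeta=0$, $s=a+\frac\eta2|\xi|^2$ over $|\xi|\le R$, where $R\le1$ is so small that they lie in $U$ for small $|a|$. For $a=0$ all constraints are nonnegative on the graph. For fixed small $a<0$ this fails for large $k$, since nodes approach $\bar y$.

Let $a_k$ be the least value for which the constraints of all nodes are nonnegative on the graph. Then $a_k\to0$. Some constraint vanishes over a point $\xi_k$, and $g\ge s$ gives $a_k+\frac\eta2|\xi_k|^2\le0$. Thus $\xi_k\to0$. Lift the whole graph until $\lambda_k=1$ at its point $x_k$ over $\xi_k$.

For a node $y\in V$ let $\varphi_y(\xi)$ be the restriction of $g(\cdot,y)$ to the lifted graph. It is positive and satisfies $D^2\varphi_y\preceq\alpha I$, where $\alpha=1+C\eta$ and $C$ does not depend on $\eta$. Consider

$$T_k=\beta\int\frac{\nabla\varphi_y(\xi_k)\nabla\varphi_y(\xi_k)^\top}{\varphi_y(\xi_k)}\,d\pi_k\succeq0 .$$

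Lemma 4.1 with radius $R/2$ applies to the nodes with $\varphi_y(\xi_k)\le\alpha R^2/8$. The other nodes contribute $O(\mu_k)$. Since $\pi_k$ has mass one, we obtain

$$\operatorname{tr}T_k\le2\beta(1+C\eta)+o(1).$$

Put $l=\lfloor2\beta/(1-\theta)\rfloor$, so that $(l+1)(1-\theta)>2\beta$. For small $\eta$ and large $k$, at most $l$ eigenvalues of $T_k$ exceed $1-\theta-\eta$. The slope of the graph at $\xi_k$ tends to zero. By (4.2), the matrix $D^2F_k(x_k)$ is negative definite on an $(r-l)$-dimensional subspace of the tangent space to the graph.

*Case (b).* Now $S$ has rank $m$ on $E$. By (2.1), the index $\bar y$ is interior to $Y$, and $\xi\mapsto y^1(\xi,0,0)$ is a local diffeomorphism. We take $V$ so small that each $y\in V$ equals $y^1(z_y,0,0)$ for a point $(z_y,0,0)\in U_0$. At this point $g(\cdot,y)$ has value $0$ and derivative $(0,0,1)$. Taylor's formula gives

$$g(\xi,0,s,y)=(1+O(\eta))\tfrac12|\xi-z_y|^2+(1+O(\eta))\,s,\qquad|D_\xi g|\le C(|\xi-z_y|+|s|). \tag{4.3}$$

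Pass to a subsequence with $\mu_k\omega(N_k)\to0$, and consider the potential

$$\Pi_k(\xi)=\mu_k\int_V|\xi-z_y|^{-2\beta}d\nu_k(y).$$

We use the averaging argument known from Riesz polarization (cf. [4]). From the ball $|\xi|<\rho$ remove the balls of radius $\rho(2N_k)^{-1/m}$ around the points $z_y$ of the nodes. At least half of the volume remains. Integration in polar coordinates shows that the mean of $\Pi_k$ over the remainder is at most $C_\rho\mu_k\omega(N_k)$. Letting $\rho$ tend to zero slowly, we find points $\xi_k^0\to0$ with $\Pi_k(\xi^0_k)\to0$.

Put $\Delta_y=|\xi_k^0-z_y|$. Let $\ell$ be its minimum over the nodes, attained at $z_*$. Then $\ell>0$, and $\ell\to0$ by density. Let $\xi(t)$, $0\le t\le\ell$, be the segment from $z_*$ to $\xi_k^0$, parametrized by length. For all nodes we have $|\xi(t)-z_y|\ge t$, with equality for $z_*$. By (4.3), the boundary of $\Omega_k$ over this segment is a graph

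$$s=-\tfrac12t^2+O(\eta\ell^2).$$

Lower the curve $s=a-\frac12t^2+\sqrt\eta\,(t-\ell/2)^2$ from above until it touches this graph, say at $t_1$. Comparison with $t=\ell/2$ gives $\sqrt\eta\,(t_1-\ell/2)^2\le C\eta\ell^2$. Hence $|t_1-\ell/2|\le\ell/4$ for small $\eta$. Lift the curve until $\lambda_k=1$ at its point $x_k$ over $t_1$.

For large $k$ the $s$-coordinate of $x_k$ satisfies $|s|\le\ell^2$. The lower bound is clear. If $s>\ell^2$, then (4.3) gives $g(x_k,y)\ge c\Delta_y^2$ for all nodes in $V$, and so $1=\lambda_k(x_k)\le C\Pi_k(\xi_k^0)$, which is impossible.

Let $\varphi_y(t)>0$ be the restriction of $g(\cdot,y)$ to the lifted curve. For large $k$ we have on $[0,\ell]$

$$\varphi_y''=1+O(\eta)+(1+O(\eta))(-1+2\sqrt\eta)\le\alpha:=C\sqrt\eta ,$$

where $C$ does not depend on $\eta$. If $\varphi_y(t_1)\le\alpha\ell^2/32$, then Lemma 4.1 with radius $\ell/4$ gives $\varphi_y'(t_1)^2\le2\alpha\varphi_y(t_1)$.

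All other nodes satisfy $\varphi_y(t_1)\ge c_\eta\Delta_y^2$. This is immediate for $\Delta_y\le5\ell$, and it follows from (4.3) for $\Delta_y>5\ell$. Moreover, (4.3) gives $|\varphi_y'(t_1)|\le C\Delta_y$. Altogether,

$$\int\frac{\varphi_y'(t_1)^2}{\varphi_y(t_1)}\,d\pi_k\le2\alpha+C_\eta\Pi_k(\xi_k^0)=2\alpha+o(1).$$

The slope of the curve is $O(\ell)$. If $\eta$ is so small that $2\alpha\beta<1-\theta$, then (4.2) shows that its tangent at $x_k$ is a direction of negative curvature. □

### 4.2 Passage to a fixed objective

*Proof of Theorem 3.5* Choose an open neighborhood $\mathcal U$ of $f$ in $C^2(\overline X)$ on which $\bar x(\tilde f)$ is continuous and of type $(r,\theta')$. Here $\theta'\in(\theta,1)$ is so close to $\theta$ that $\lfloor2\beta/(1-\theta')\rfloor=\lfloor2\beta/(1-\theta)\rfloor$.

For $l\in\mathbb N$ let $\mathcal O_l$ consist of those $\tilde f\in\mathcal U$ for which, with some $k\ge l$, the function $\tilde f+\mu_kB_k$ has a nondegenerate critical point of index at least $j$ at distance less than $1/l$ from $\bar x(\tilde f)$. Define $\mathcal O_l'$ in the same way, with $l$ nondegenerate local minimizers in place of this critical point. Both sets are open by the implicit function theorem. By Baire's theorem it suffices to show that they are dense in $\mathcal U$. We may rename an arbitrary element of $\mathcal U$ as $f$ and apply Sect. 4.1 to it.

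Take $x_k$ from Lemma 4.2. Subtract from $f$ the function which is linear in our coordinates and has derivative $DF_k(x_k)$, multiplied by a fixed cutoff function equal to one near $0$. By (ii) this perturbation tends to zero in $C^2$. It makes $x_k$ critical and does not change the Hessian there. An arbitrarily small quadratic term centered at $x_k$ makes the Hessian nonsingular. Hence $\mathcal O_l$ is dense.

For $\mathcal O_l'$, let $\hat x_k$ minimize $F_k$ over the intersection of $\Omega_k$ with a small closed ball around $0$. We have $F_k\ge f-o(1)$ on $\Omega_k$, and $F_k\to f$ on $\{G>0\}$. Since $0$ is a strict local minimizer, it follows that $\hat x_k\to0$. Thus $DF_k(\hat x_k)=0$ and $D^2F_k(\hat x_k)\succeq0$ for large $k$. The $s$-component of the first relation shows that $\lambda_k(\hat x_k)$ is bounded, and then that it tends to one.

Join $\hat x_k$ to $x_k$ by the path along which $\xi$, $\zeta$ and $\lambda_k$ are interpolated linearly. By (i) and density, this defines continuous paths in $\Omega_k$ which tend to $0$ uniformly. By (ii), $DF_k$ tends to zero uniformly on them. At some point $\tilde x_k$ of the path, the least eigenvalue of $D^2F_k$ vanishes.

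Remove the derivative at $\tilde x_k$ as before. A further, arbitrarily $C^2$-small change of $f$ makes $F_k$ agree near $\tilde x_k$ with a constant plus a positive semidefinite quadratic form with one-dimensional kernel. Adding a small oscillating function of the kernel variable creates $l$ nondegenerate local minimizers. Hence $\mathcal O'_l$ is dense as well. □

### 4.3 The single constraint on the unit ball

*Proof of Theorem 3.6* For $|\xi|\le2$ we have $G(x)=\varrho(x_n)(1-|x|^2)$. For $|\xi|>2$ we have $G(x)=\varrho(x_n)(5-4|\xi|-x_n^2)<0$. So $M$ is the unit ball, and both assumptions hold. The only active index at $x\in\partial M$ is $y=\xi$, and it is nondegenerate.

*(a)* A KKT point satisfies $|x|=1$ and $(-(1-\theta)\xi,1)=-\tau x$ for some $\tau>0$. If $\xi\ne0$, then $\tau=1-\theta$ and $|x_n|>1$, which is impossible. Hence $\bar x=(0,-1)$. At this point $\bar\lambda=1/4$, and on the tangent space we have $S=4I$ and $D^2L=\theta I$.

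*(b)* On each of the caps $x_n>1/2$ and $x_n<-1/2$ we use the coordinates $\xi$ and $s=1-|x|^2$. Put

$$I_k(\xi,s)=\int\phi(s+|\xi-y|^2)\,d\nu_k(y).$$

On the upper cap $M_k$ is given by $I_k\le b_k$. On the lower cap it is given by $I_k\le b_k'$, where $b_k'=b_k+\ln2$ for $\beta=1$, and $b_k'=2^{\beta-1}b_k$ for $\beta>1$. In the latter case $b_k\ge c$ for large $k$, since $M_k\neq\emptyset$ and $g$ is bounded on $X\times Y$. In both cases, therefore, $b_k'\ge b_k+3c_*$ with some $c_*>0$.

The function $I_k(\xi,\cdot)$ decreases strictly from $+\infty$ to $\inf\phi$. So the equation $I_k=b_k'$ defines a smooth function $s=\chi_k(\xi)$, and $M_k$ is given by $s\ge\chi_k(\xi)$ on the lower cap.

We claim that for each $\bar\xi$ with $|\bar\xi|<1/2$ there are a subsequence, points $\xi_k\to\bar\xi$ and unit vectors $e_k$ with

$$\chi_k(\xi_k)\to0,\qquad\nabla\chi_k(\xi_k)\to0,\qquad e_k^\top D^2\chi_k(\xi_k)e_k\le-\tfrac32. \tag{4.4}$$

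By a diagonal argument it suffices to prove this for some limit point $\xi^0$ in any given small closed ball around $\bar\xi$.

Choose $\gamma$ with $\beta-1<\gamma<m/2$. Averaging over this ball gives points $\xi_k^0$ in it with

$$\int|\xi_k^0-y|^{-2\gamma}d\nu_k(y)\le C. \tag{4.5}$$

After passing to a subsequence, $\xi_k^0\to\xi^0$ and $\nu_k\to\nu$ weakly. The bound (4.5) passes to the limit, so that $b_*=\int\phi(|\xi^0-y|^2)\,d\nu$ is finite.

For small $s>0$, the point $(\xi^0,s)$ of the upper cap is a limit of points of $M_k$. Hence $\int\phi(s+|\xi^0-y|^2)\,d\nu\le\liminf_kb_k$. Letting $s\searrow0$ gives $b_*\le\liminf_kb_k$, and thus

$$b_k'\ge b_*+2c_*\quad\text{for large }k. \tag{4.6}$$

Let $\xi(t)$, $0\le t\le\ell$, be the segment from a nearest node to $\xi_k^0$, parametrized by length. Then $0<\ell\to0$, and $\xi(t)$ has distance $t$ from the node set. Put $s(t)=-t^2+\ell^2/16$. Every node satisfies

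$$s(t)+|\xi(t)-y|^2\ge c\,|\xi_k^0-y|^2 ,$$

as one sees by distinguishing $|\xi^0_k-y|\le5\ell$ and $|\xi^0_k-y|>5\ell$. By (4.5) and $\gamma>\beta-1$, the nodes in a small neighborhood of $\xi^0$ contribute uniformly little to $I_k(\xi(t),s(t))$. Away from $\xi^0$ the integrands converge uniformly. Consequently $I_k(\xi(t),s(t))\to b_*$, uniformly in $t$. With (4.6) we obtain, for large $k$,

$$-t^2<\chi_k(\xi(t))<-t^2+\ell^2/16,\qquad0\le t\le\ell .$$

The second difference of $\chi_k(\xi(t))$ at the points $0,\ell/2,\ell$ is therefore at most $-3\ell^2/8$. So its second derivative is at most $-3/2$ at some $t_1$. Put $\xi_k=\xi(t_1)$. This gives the first and third relations in (4.4).

The convex function $I_k(\xi_k,\cdot)$ drops by at least $c_*$ between $\chi_k(\xi_k)$ and $s(t_1)$. At $s=\chi_k(\xi_k)$ we thus have $-\partial_sI_k\ge16c_*/\ell^2\to\infty$. The number $-\partial_sI_k$ is the mass of $(s+|\xi_k-y|^2)^{-\beta}\nu_k$, and this mass stays bounded outside any neighborhood of $\xi^0$. Hence the normalized measures $\bar\pi_k$ concentrate at $\xi^0$, and

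$$\nabla\chi_k(\xi_k)=-2\int(\xi_k-y)\,d\bar\pi_k\to0 .$$

This proves (4.4).

Finally, at the south pole $f_{1/2}$ satisfies $\partial_sf_{1/2}=\frac12$ and $D_\xi^2f_{1/2}=\frac12I$. Every $\tilde f$ in a small $C^2$ neighborhood $\mathcal U$ of $f_{1/2}$ is regular, and its only KKT point is a local minimizer $(\bar\xi,0)$ on the lower cap. Apply (4.4) to this $\bar\xi$. The gradient of $\xi\mapsto\tilde f(\xi,\chi_k(\xi))$ at $\xi_k$ tends to zero. Its second derivative in the direction $e_k$ is at most

$$e_k^\top D_\xi^2\tilde f(\bar\xi,0)\,e_k-\tfrac32\,\partial_s\tilde f(\bar\xi,0)+o(1),$$

which is close to $-1/4$. Since $\partial_s\tilde f>0$, a perturbation as in Sect. 4.2 turns $(\xi_k,\chi_k(\xi_k))$ into a nondegenerate KKT point of $LEV_k$ with positive Morse index.

For each $l$, the objectives which have such a point for some $k\ge l$ thus form an open and dense subset of $\mathcal U$. By Baire's theorem some $\tilde f\in\mathcal U$ has such points for infinitely many $k$. As its only KKT point in $SIP$ has Morse index zero, $(LEV_k)$ is not faithful. □
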